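# Exact and Accelerated Distributed Optimization with Randomized Logarithmic Quantization over Dynamic Weight-Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimization often runs over links that carry few bits and change in every round. Logarithmic quantization suits such links because its relative error is fixed. However, applying it to the agents' states creates non-optimal equilibria, and the usual remedy, differential coding, needs persistent neighbors. We give gradient-tracking dynamics that converge exactly, at the accelerated rate, using randomly rounded logarithmic messages of fixed precision. The network may be any sequence of weight-balanced digraphs with algebraic connectivity at least $1/\chi$, chosen independently of the agents' randomness. The agents share a round counter and bounds on the problem constants, and need neither identifiers nor per-link memory.

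For $n$ convex costs whose average is smooth and strongly convex with condition number $\kappa$, expected error $\varepsilon$ is reached in $O(\chi\sqrt\kappa\,\log n\,\log(1/\varepsilon))$ rounds. With power-of-two levels, a message takes fewer than six bits per coordinate plus one shared exponent. For $6\le\chi\le\sqrt n$, $\kappa\ge4$ and large dimension, this rate is optimal up to a constant among zero-respecting first-order methods, even those with unlimited real-valued messages. The key step is a covariance bound showing that unbiased multiplicative noise does not accumulate in weight-balanced consensus with a small constant gain.

## I. Introduction

Networks of sensors, robots and learning devices minimize a sum of private costs by exchanging messages with changing neighbors. With real-valued messages, gradient tracking converges linearly over such networks [2]. Accelerated methods need $\Theta(\chi\sqrt{\kappa_{\rm loc}}\log(1/\varepsilon))$ rounds [3], [4], where $\chi$ measures connectivity and $\kappa_{\rm loc}$ is a condition number shared by all local costs. When the data are unevenly split, or the local costs are non-convex, the relevant quantity is the condition number $\kappa$ of the average cost. Upper and lower bounds in terms of $\kappa$ appear in [5]–[7].

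Doostmohammadian and Pequito [1] proposed gradient tracking with logarithmically quantized messages over dynamic weight-balanced networks. Their aim was exact convergence at a fixed quantization level, and they left the rate open. The quantizer is fine only near zero, however, and the optimizer need not lie there. Section II shows that the dynamics of [1] can stop at a non-optimal point. This leaves their underlying question: what does fixed-precision logarithmic communication cost on a dynamic network?

On a fixed graph, exactness is obtained by quantizing the difference from a reference that the neighbors also hold [8]–[11]. A new neighbor does not hold that reference. Existing alternatives include (*i*) per-link estimates on networks with a recurring connected core [12]; (*ii*) modulo arithmetic with an a priori bound on disagreement [13]; (*iii*) sparsified real-valued messages over time-varying digraphs [14]; and (*iv*) quantized averaging on fixed digraphs, with a quantizer range agreed by max-consensus [15] or with momentum to shorten the transient [16]. We know of no earlier method that is both exact and accelerated with fixed-precision messages when the graph changes arbitrarily.

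Our contributions, under the assumptions of Section II, are the following. **1.** We prove that consensus with unbiased quantization and a small constant gain stays within a fixed relative mean-square distance of unquantized consensus. The bound is independent of the time, the network size and the weight-balanced switching sequence. **2.** We design dynamics in which the state is never transmitted. The agents mix gradient trackers and agree on a quantized increment. **3.** We prove exact convergence at the accelerated rate for every quantization level $0<\rho\le2$. The average cost must be strongly convex, but smooth local costs may be non-convex. **4.** We show that for convex local costs, in the parameter range stated in the abstract, zero-respecting methods with real-valued messages can improve the rate by at most a constant factor.

## II. Problem Formulation and Assumptions

A group of $n\ge2$ agents solves

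$$\min_{x\in\mathbb R^m}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where agent $i$ can evaluate $\nabla f_i$. Write $\mathcal B(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle$.

**Assumption 1.** The function $F$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$, minimizer $x^*$ and minimum $F^*$. For some $h\ge1$ and all $a,b$,

$$\frac1n\sum_{i=1}^n\|\nabla f_i(a)-\nabla f_i(b)\|^2\le2hL\,\mathcal B(a,b).\qquad\circ\tag{2}$$

The heterogeneity $h$ enters our bounds only through $\log h$. Condition (2) holds in the following cases.

- If each $f_i$ is convex and $\gamma$-smooth, take $h=\max\{1,\gamma/L\}$ by [17, Thm. 2.1.5].
- If each $f_i$ is only convex and differentiable, take $h=n$. Indeed, its Bregman divergence lies between $0$ and $n\mathcal B$, so $f_i$ is $nL$-smooth.
- If each $\nabla f_i$ is $\gamma$-Lipschitz, with no local convexity, take $h=\max\{1,\gamma^2/(\mu L)\}$, since $\mathcal B(a,b)\ge\frac\mu2\|a-b\|^2$.

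The last case covers the costs of [1] whenever the sum of their Hessians is uniformly positive definite. An upper bound on each Hessian then also gives a lower bound on each.

Communication takes place in synchronous rounds. In round $t$, agent $i$ hears agent $j\ne i$ if the weight $w_{ij}(t)\ge0$ is positive. The Laplacian $\Lambda(t)$ acts by $(\Lambda a)_i=\sum_jw_{ij}(a_i-a_j)$.

**Assumption 2.** In every round the weights are balanced and normalized: $\sum_jw_{ij}(t)=\sum_jw_{ji}(t)\le1$ for all $i$. For some $\chi\ge1$,

$$a^\top\Lambda(t)a\ge\|a\|^2/\chi\quad\text{for all }a\perp\mathbf 1_n.$$

The sequence of weights is otherwise arbitrary, but it does not depend on the agents' random choices. $\circ$

After scaling, any finite family of strongly connected weight-balanced digraphs satisfies these bounds. Let $D$ bound the number of rounds needed to flood a message from any agent to all agents, from any starting time. One can always take

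$$D=\min\{n-1,\lceil2\chi\log_2n\rceil\}.\tag{3}$$

To see this, suppose $s<n$ agents are informed. Apply Assumption 2 to the centered indicator of the informed set. The weight leaving that set is at least $s(n-s)/(n\chi)$, so at least this many new agents, and at least one, become informed. Hence $s/(n-s)$ grows by a factor of at least $1+1/\chi$. This ratio lies in $[1/(n-1),n-1]$ until flooding ends, which gives (3).

The output levels of the logarithmic quantizer $q$ of [1] are

$$\mathcal L_\rho=\{0\}\cup\{\pm e^{\rho\ell}:\ell\in\mathbb Z\}.$$

**Problem 1.** Solve (1) exactly, in as few rounds per digit as possible, under the following constraints.

1. *Dynamic topology:* the switching sequence is unknown to the agents.
2. *Local computation:* the agents share a round counter and the constants $\mu,L,h,\chi,D$. They have no identifiers and store $O(m)$ numbers each.
3. *Quantized communication:* in each round an agent broadcasts at most $m$ elements of $\mathcal L_\rho$, for a fixed $\rho$. It receives the messages of its in-neighbors together with their link weights.

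The dynamics proposed in [1] are

$$\dot x_i=-\sum_jw_{ij}\big(q(x_i)-q(x_j)\big)-\alpha y_i,\qquad \dot y_i=-\sum_jw_{ij}\big(q(y_i)-q(y_j)\big)+\tfrac{d}{dt}\nabla f_i(x_i).$$

Take $f_i(x)=\frac12(x-c_i)^2$ with distinct $c_i\in(e^{-\rho/2},e^{\rho/2})$. Then $q(c_i)=1$ for all $i$, so $x_i=c_i$, $y_i=0$ is an equilibrium for every $\alpha$ and every network. Thus [1, Thm. 1] does not hold as stated. The cause is that the transmitted states do not tend to zero.

## III. Accelerated Log-Quantized Optimization over Dynamic Networks

For a stack $v=(v_1,\dots,v_n)$ of vectors in $\mathbb R^m$, define

$$\bar v=\frac1n\sum_iv_i,\qquad\tilde v_i=v_i-\bar v,\qquad|v|^2=\frac1n\sum_i\|v_i\|^2=\|\bar v\|^2+|\tilde v|^2.$$

Matrices of size $n\times n$ act on the agent index.

### A. The Proposed Dynamics

The dynamics use a random quantizer $Q$, with fresh private randomness at each use, such that

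$$\mathbb EQ(a)=a,\qquad\mathbb E\|Q(a)-a\|^2\le\omega(\|a\|^2+\nu^2).\tag{4}$$

Here $\omega\ge1$, and $\nu\ge0$ is an optional underflow level.

Our logarithmic quantizer is a form of natural dithering [18]; see also [19]. Given $a\in\mathbb R^m$, let $\varphi$ be the largest element of $\mathcal L_\rho$ not exceeding $\sqrt{(\|a\|^2+\nu^2)/m}$. Round each coordinate at random, without bias, to its neighbors in

$$\{0\}\cup\{\pm\varphi e^{\rho\ell}:\ell=0,1,2,\dots\}\subset\mathcal L_\rho.$$

In particular, $Q(0)=0$. All outputs pass unchanged through the static quantizer $q$.

The agents communicate only through the following procedure. Its parameters are

$$\delta=2^{-12},\quad\eta=\frac{\delta}{40\omega},\quad H=\Big\lceil\frac{2\chi}\eta\Big\rceil,\quad J=\Big\lceil\log_2\frac{4h}\delta\Big\rceil,\quad R=\Big\lceil\frac1{4\eta}\Big\rceil.$$

**Procedure Split$(v)$.** Agent $i$ starts with $v_i$. Fix a total order on $\mathbb R^m$ whose least element is $0$.

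1. *Mix.* For $JH$ rounds, each agent draws and broadcasts $Q_i=Q(v_i)$ and updates
$$v_i\leftarrow v_i-\eta\sum_jw_{ij}(t)(Q_i-Q_j).\tag{5}$$
Call the result $v'$.
2. *Nominate.* Each agent draws an independent priority $\pi_i$ with $\Pr(\pi_i=\ell)=2^{-\ell}$ for $\ell\ge1$. For $D$ rounds, each agent broadcasts the largest priority $\pi$ it has seen, as the level $e^{\rho\pi}$. Agents whose own priority is the maximum become candidates.
3. *Agree.* Repeat the following $R$ times. Each candidate draws $Q(v_i')$, and the other agents start from $0$. For $D$ rounds, each agent broadcasts the largest vector it has seen in this repetition. Candidates whose own draw differs from the maximum withdraw.
4. *Return* the average $u$ of the $R$ maxima, and the local remainder $r_i=v_i'-u$.

All agents obtain exactly the same $u$. Rounding by agent $i$ enters its own update and its neighbors' updates through the same sample $Q_i$, so (5) preserves the mean.

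Let $\tau=1/(2\sqrt\kappa)$ and $\theta=1-\tau$. Initialize $x^0=z^0=s^0=0$, $y_i^0=\nabla f_i(0)$ and $r_i^{-1}=0$. For $k\ge0$, each agent performs

$$\begin{aligned}
(u^k,r^k)&=\mathrm{Split}(y^k+\theta r^{k-1}),\\
x^{k+1}&=s^k-u^k/L,\\
z^{k+1}&=\theta z^k+\tau s^k-(\tau/\mu)u^k,\\
s^{k+1}&=(x^{k+1}+\tau z^{k+1})/(1+\tau),\\
y_i^{k+1}&=u^k+r_i^k-\theta r_i^{k-1}+\nabla f_i(s^{k+1})-\nabla f_i(s^k).
\end{aligned}\tag{6}$$

The variables $x,z,s$ are those of Nesterov's method [17]. They depend only on the common vectors $u^k$, so they agree across the network without being transmitted. The auxiliary variable $y$ tracks the gradient, and $r$ feeds the quantization error back. Error feedback was combined with acceleration in [20], [21]. Our use of a spare Bregman term to absorb gradient differences follows [4].

### B. Convergence of the Proposed Dynamics

We first record the accuracy and length of a message.

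**Lemma 1.** *For $0<\rho\le2$, the logarithmic quantizer satisfies (4) with $\omega=2$. Its output can be encoded by $(5+\frac1{2\rho})m$ bits and the exponent of $\varphi$. If $\nu>0$, that exponent takes at most $1+2\log_2\big(2+\frac1{2\rho}\ln(1+\|a\|^2/\nu^2)\big)$ bits.*

*Proof.* A coordinate of magnitude $\sigma\in[b,be^\rho]$, rounded between these levels, has variance

$$(\sigma-b)(be^\rho-\sigma)\le\sigma^2\sinh^2(\rho/2).$$

A coordinate of magnitude below $\varphi$ has variance at most $\varphi^2/4$. Summing over the coordinates gives (4), because $\sinh^2(1)+\frac14<2$.

For $a\neq0$ we have $\varphi>e^{-\rho}\|a\|/\sqrt m$. Since $\max\{0,\ln t\}\le t^2/2$, a coordinate of magnitude $\sigma$ is rounded to zero or to an index $\ell\le2+m\sigma^2/(2\rho\|a\|^2)$. Use two bits for zero or sign and $\ell+1$ bits for $\ell$ in unary. The total is at most $(5+\frac1{2\rho})m$.

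If $\nu>0$, the exponent of $\varphi$ exceeds its value at $a=0$ by a nonnegative integer $j\le1+\frac1{2\rho}\ln(1+\|a\|^2/\nu^2)$. The Elias gamma code of $j+1$ has the stated length. ∎

Iteration (5) adds noise of fixed relative size in every round, and mixing takes order $\chi$ rounds. Summing these variances would force the gain or the quantization level to shrink with $\chi$. The next lemma shows that neither is needed. For additive rounding errors, non-accumulation is known for consensus [22] and load balancing [23]. Here the noise is multiplicative, so it grows with its own past effects.

**Lemma 2 (noise does not accumulate).** *Let $Q$ satisfy (4) and let $0<\eta\le1/(4\omega)$. Run (5) from a fixed $v(0)$ on any fixed sequence of balanced, normalized weights, connected or not. Put $\Phi(t)=(I-\eta\Lambda(t-1))\cdots(I-\eta\Lambda(0))$. Then for every $t$, we have $\bar v(t)=\bar v(0)$, $\mathbb Ev(t)=\Phi(t)v(0)$, and*

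$$\mathbb E\,|v(t)-\Phi(t)v(0)|^2\le4\omega\eta\,\big(|v(0)|^2+\nu^2\big).\tag{7}$$

*Proof.* The matrix $W=I-\eta\Lambda(t)$ is doubly stochastic, and $W_{jj}\ge1-\eta\ge\frac34$. With $\xi_j=Q_j-v_j(t)$, iteration (5) reads

$$v(t+1)=Wv(t)+(W-I)\xi.$$

Given the past, the $\xi_j$ are independent and have mean zero. The first two claims follow.

Let $e(t)=v(t)-\Phi(t)v(0)$, and define the $n\times n$ matrix $C_{il}(t)=\mathbb E\langle e_i(t),e_l(t)\rangle$. Transport the initial energies by the noiseless dynamics:

$$p(t)=\Phi(t)p(0),\qquad p_j(0)=\|v_j(0)\|^2+\nu^2.$$

With $\beta=4\omega\eta\le1$, we prove by induction that

$$C(t)\preceq\beta\operatorname{diag}p(t).\tag{8}$$

This holds at $t=0$. Suppose it holds at $t$. Jensen's inequality gives $\|\mathbb Ev_j(t)\|^2+\nu^2\le p_j(t)$, so

$$\mathbb E\|\xi_j\|^2\le\omega\big(p_j(t)+C_{jj}(t)\big)\le2\omega p_j(t).$$

Fix $a\in\mathbb R^n$. View column $j$ of $W$ as a probability distribution, and let

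$$M_j=\sum_iW_{ij}a_i,\qquad V_j=\sum_iW_{ij}(a_i-M_j)^2$$

be the mean and variance of $a$ under it. We have $W_{jj}(a_j-M_j)=-\sum_{i\ne j}W_{ij}(a_i-M_j)$. By Cauchy–Schwarz,

$$(a_j-M_j)^2\le\frac{\eta V_j}{W_{jj}^2}\le2\eta V_j.$$

Therefore

$$\begin{aligned}
a^\top C(t+1)a&=M^\top C(t)M+\sum_j(M_j-a_j)^2\,\mathbb E\|\xi_j\|^2\\
&\le\beta\sum_jp_j(t)\,(M_j^2+V_j)\\
&=\beta\sum_jp_j(t)\sum_iW_{ij}a_i^2=\beta\sum_ia_i^2\,p_i(t+1).
\end{aligned}$$

This proves (8). Taking traces and using $\sum_ip_i(t)=\sum_ip_i(0)$ gives (7). ∎

Applying Lemma 2 repeatedly shows that the noise shrinks with the disagreement, until it is small relative to the mean. No schedule of quantizer ranges is needed.

**Lemma 3.** *Under Assumption 2 and (4), Split$(v)$ takes $O(\omega(\chi\log(2h)+D))$ rounds. Its output satisfies $u+\bar r=\bar v$ and*

$$\mathbb E|r|^2\le\delta\Big(\|\bar v\|^2+\frac{|\tilde v|^2}h+\nu^2\Big).\tag{9}$$

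*Proof.* The procedure takes $JH+(R+1)D$ rounds. The identity holds because mixing preserves the mean.

Balance and Cauchy–Schwarz give $\|\Lambda a\|^2\le\sum_{i,j}w_{ij}(a_i-a_j)^2=2a^\top\Lambda a$. Hence, for $a\perp\mathbf1_n$,

$$\|(I-\eta\Lambda)a\|^2\le\|a\|^2-2\eta(1-\eta)a^\top\Lambda a\le(1-\eta/\chi)\|a\|^2.$$

Put $\beta=4\omega\eta=\delta/10$ and $G=\|\bar v\|^2+\nu^2$. Condition on the state at the start of a block of $H$ rounds. By Lemma 2, the expected value of $|\tilde v|^2$ after the block is at most

$$(e^{-2}+\beta)|\tilde v|^2+\beta G\le\tfrac12|\tilde v|^2+\beta G.$$

After $J$ blocks,

$$\mathbb E|\tilde v'|^2\le2^{-J}|\tilde v|^2+2\beta G.\tag{10}$$

For every $\ell\ge1$, we have $\Pr(\pi_i\ge\ell)=2\Pr(\pi_i>\ell)$. So agent $i$ becomes a candidate with twice the probability that it has the strictly largest priority. By symmetry, this is at most $2/n$.

We may assume that every agent draws its $R$ samples of $Q(v_i')$ in advance, independently of the priorities. Let $u_i$ be their average. Some candidate survives all repetitions, and $u=u_i$ for that candidate. Thus

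$$\|u-\bar v\|^2\le\sum_i\mathbf 1\{\pi_i=\max_j\pi_j\}\,\|u_i-\bar v\|^2.$$

Since $\omega/R\le\beta$, it follows that

$$\mathbb E\big[\|u-\bar v\|^2\,\big|\,v'\big]\le2\Big(|\tilde v'|^2+\frac\omega R\big(|\tilde v'|^2+G\big)\Big)\le3|\tilde v'|^2+2\beta G.$$

Finally, $|r|^2=|\tilde v'|^2+\|u-\bar v\|^2$. With (10), this gives $\mathbb E|r|^2\le4\cdot2^{-J}|\tilde v|^2+10\beta G$, which implies (9). ∎

We can now state the main result. Define

$$E_0=F(0)-F^*+\frac\mu2\|x^*\|^2+\frac{\zeta^2}L,\qquad\zeta^2=\frac1n\sum_i\|\nabla f_i(0)\|^2.$$

The agents need not know $E_0$.

**Theorem 1.** *Let Assumptions 1–2 hold and let $Q$ satisfy (4). Under the dynamics (6), all agents hold the same $x^k$, and*

$$\mathbb E\big[F(x^k)-F^*\big]\le\Big(1-\frac1{2\sqrt\kappa}\Big)^kE_0+\frac{\nu^2}{\sqrt{\mu L}}.\tag{11}$$

*Each iteration uses one gradient per agent and $O(\omega(\chi\log(2h)+D))$ rounds, with an absolute constant. For the logarithmic quantizer with any fixed $0<\rho\le2$, the following hold.*

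*(a) If $\nu=0$, then $x^k\to x^*$ linearly, both in mean square and almost surely.*

*(b) Let $0<\varepsilon\le E_0$ and $\nu^2=\varepsilon\sqrt{\mu L}/2$. Then the expected error is at most $\varepsilon$ after*

$$O\Big(\big(\chi\log(2h)+D\big)\sqrt\kappa\,\log\frac{2E_0}\varepsilon\Big)\tag{12}$$

*rounds. Every message has expected length at most $(5+\frac1{2\rho})m+O_\rho\big(\log\log(16nh\kappa E_0/\varepsilon)\big)$ bits.*

*Proof.* **Step I: tracking and descent.** Let $g^k=\nabla F(s^k)$. The identity in Lemma 3 and induction give

$$\bar y^k=g^k,\qquad u^k=g^k+\theta\bar r^{k-1}-\bar r^k.\tag{13}$$

Define $\hat z^k=z^k-(\tau/\mu)\bar r^{k-1}$. By (6), (13) and $\tau^2/\mu=1/(4L)$,

$$\hat z^{k+1}=\theta\hat z^k+\tau s^k-\frac\tau\mu g^k,\qquad\tau(\hat z^k-s^k)=s^k-x^k-\frac{\bar r^{k-1}}{4L}.$$

Expand the square and use convexity of the squared norm:

$$\begin{aligned}
\frac\mu2\|\hat z^{k+1}-x^*\|^2\le{}&\frac{\theta\mu}2\|\hat z^k-x^*\|^2+\tau\Big(\frac\mu2\|s^k-x^*\|^2+\langle g^k,x^*-s^k\rangle\Big)\\
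&+\theta\langle g^k,x^k-s^k\rangle+\frac{\theta\langle g^k,\bar r^{k-1}\rangle}{4L}+\frac{\|g^k\|^2}{8L}.
\end{aligned}$$

By strong convexity, the expression in parentheses is at most $F^*-F(s^k)$. By definition,

$$\langle g^k,x^k-s^k\rangle=F(x^k)-F(s^k)-\mathcal B(x^k,s^k).$$

Smoothness gives

$$F(x^{k+1})\le F(s^k)-\frac{\|g^k\|^2}{2L}+\frac{\|u^k-g^k\|^2}{2L}.$$

Introduce

$$U_k=\mathbb E\Big[F(x^k)-F^*+\frac\mu2\|\hat z^k-x^*\|^2\Big],$$

$$a_k=\mathbb E\big[\|g^k\|^2+2L\mathcal B(x^k,s^k)\big],\qquad b_k=\mathbb E|r^k|^2,$$

with $b_{-1}=0$. These are finite by induction, using (2) and (9). Add the preceding estimates. Use $\theta\ge\frac12$, Young's inequality for $\langle g^k,\bar r^{k-1}\rangle$, and $\frac12\|u^k-g^k\|^2\le|r^{k-1}|^2+|r^k|^2$. The result is

$$LU_{k+1}\le\theta LU_k-\tfrac14a_k+b_k+\tfrac98b_{k-1}.\tag{14}$$

**Step II: size of the transmitted signals.** Let $v^k=y^k+\theta r^{k-1}$ and

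$$c_k=\mathbb E\big[\|\bar v^k\|^2+|\tilde v^k|^2/h\big].$$

Lemma 3, applied conditionally on the past, gives $b_k\le\delta(c_k+\nu^2)$. Clearly $c_0\le\zeta^2$.

For $k\ge1$, put $\Delta_i^k=\nabla f_i(s^k)-\nabla f_i(s^{k-1})$. Then

$$v_i^k=u^{k-1}+(1+\theta)r_i^{k-1}-\theta r_i^{k-2}+\Delta_i^k.$$

The first term is common to all agents, so

$$|\tilde v^k|^2\le12|r^{k-1}|^2+3|r^{k-2}|^2+3|\Delta^k|^2.$$

Insert $\nabla f_i(x^k)$ into $\Delta_i^k$ and apply (2) twice. Since $x^k-s^{k-1}=-u^{k-1}/L$,

$$|\Delta^k|^2\le4hL\,\mathcal B(x^k,s^k)+2h\|u^{k-1}\|^2.$$

By (13),

$$\mathbb E\|u^{k-1}\|^2\le3(a_{k-1}+b_{k-1}+b_{k-2}),\qquad\mathbb E\|\bar v^k\|^2\le2\mathbb E\|g^k\|^2+2b_{k-1}.$$

Combining these bounds and using $h\ge1$ yields

$$c_k\le6a_k+18a_{k-1}+32b_{k-1}+21b_{k-2}.\tag{15}$$

**Step III: closing the loop.** Inequality (11) is immediate for $k=0$. Fix $K\ge1$, and write $\Sigma_a=\sum_{k=0}^{K-1}\theta^{-k}a_k$, and likewise $\Sigma_b$ and $\Sigma_c$. Put

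$$\Sigma_\nu=\nu^2\sum_{k=0}^{K-1}\theta^{-k}\le2\sqrt\kappa\,\nu^2\theta^{1-K}.$$

Since $\theta^{-1}\le2$, Step II gives

$$\Sigma_c\le\zeta^2+42\Sigma_a+148\Sigma_b,\qquad\Sigma_b\le\delta(\Sigma_c+\Sigma_\nu).\tag{16}$$

As $148\delta\le\frac12$, it follows that

$$\Sigma_b\le2\delta(\zeta^2+42\Sigma_a+\Sigma_\nu).\tag{17}$$

Multiply (14) by $\theta^{-k}$ and sum:

$$\theta^{1-K}LU_K\le\theta LU_0-\tfrac14\Sigma_a+4\Sigma_b.$$

Substitute (17) and use $336\delta\le\frac18$ and $8\delta=2^{-9}$. We obtain

$$LU_K+\tfrac18\theta^{K-1}\Sigma_a\le\theta^KLE_0+\sqrt\kappa\,\nu^2.\tag{18}$$

This proves (11). The cost per iteration is given by Lemma 3.

For (a), strong convexity gives $\mathbb E\|x^k-x^*\|^2\le2\theta^kE_0/\mu$. For any $\theta'\in(\theta,1)$, the series $\sum_k(\theta')^{-k}\|x^k-x^*\|^2$ therefore has finite expectation and converges almost surely. For (12), take $k=\lceil2\sqrt\kappa\ln(2E_0/\varepsilon)\rceil$.

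**Step IV: message length.** By (16)–(18),

$$c_{K-1}\le\theta^{K-1}\Sigma_c=O(LE_0+\sqrt\kappa\,\nu^2)$$

for every $K$. With $\nu$ as in (b), this gives $\mathbb E|v^k|^2/\nu^2=O(h\sqrt\kappa E_0/\varepsilon)$. By (7) and the block estimate leading to (10), the same bound holds in every mixing round.

Every nonzero vector that is sent or relayed is the quantization of some agent's vector in such a stack, and $\max_i\|v_i\|^2\le n|v|^2$. The exponent length in Lemma 1 is increasing and concave in $\|a\|^2$, so Jensen's inequality gives the stated bound. Finally, $\mathbb E\max_i\pi_i=O(\log n)$, so a priority takes $O(\log\log(16n))$ bits in expectation. ∎

For convex local costs we may take $h=n$. Then (3) and (12) give

$$O\Big(\chi\sqrt\kappa\,\log n\,\log\frac{2E_0}\varepsilon\Big)\quad\text{rounds.}\tag{19}$$

For non-convex local costs with $\gamma$-Lipschitz gradients, $\log n$ is replaced by $\log(n\gamma/\mu)$. The choice $\rho=\ln2$ uses fewer than $6m$ bits per message, apart from the shared exponent.

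### C. Optimality of the Rate

We compare (19) with methods that have no bandwidth limit. Give each agent a set of *discovered* coordinates, initially empty. The set grows by the support of every gradient the agent evaluates. In each round it also absorbs the sets of the agent's in-neighbors.

A method is *zero-respecting* if each agent's query points and outputs are supported on its discovered set. It may evaluate any number of gradients and send any number of real vectors per round. This class contains the gradient-based span methods of [3], [24]. It also contains (6) with the logarithmic quantizer, which preserves zero coordinates.

Lower bounds in terms of the global condition number on time-varying networks are due to [7], and we claim no novelty for a bound of this kind. We include a proof so that both bounds refer to the same model. It uses the function splitting of [24] and moving stars as in [3].

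**Theorem 2.** *Let $6\le\chi\le n/2$, $\kappa\ge4$, $T\in\mathbb N$ and $m\ge2T+2$. There are convex quadratic costs and symmetric weights satisfying Assumptions 1–2, with $x^*\neq0$, such that every output $x$ of a zero-respecting method after $T$ rounds satisfies*

$$\|x-x^*\|^2\ge\frac1{18}\exp\Big(-\frac{144\,T}{\chi\sqrt\kappa\,\ln(n/\chi)}\Big)\|x^*\|^2.$$

*Proof.* **Step I: the costs.** In this proof, subscripts on $x$ denote coordinates, and $x_0:=1$. Put $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let

$$\psi_\ell(x)=(x_{\ell-1}-x_\ell)^2\quad(1\le\ell\le m),\qquad\psi_{m+1}(x)=(1-\lambda)x_m^2.$$

Every agent holds $\frac\mu2\|x\|^2$. In addition, agent 1 holds $\frac{n(L-\mu)}8\sum_{\ell\text{ odd}}\psi_\ell$, and agent 2 holds the corresponding sum over even $\ell$. The average is $\mu$-strongly convex and, by Gershgorin's theorem, $L$-smooth. Substitution in $\nabla F=0$ shows that $x^*_\ell=\lambda^\ell$.

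At a point supported on the first $\ell-1$ coordinates, every local gradient is supported on the first $\ell$. Only the holder of $\psi_\ell$ can have a nonzero $\ell$-th entry.

**Step II: the network.** Let $b=\lfloor\chi/6\rfloor$ and $P=\lfloor b\ln(n/(4b))\rfloor$. Since $n/(4b)\ge3n/(2\chi)\ge3$, we have $P\ge1$ and $P\ge\chi\ln(n/\chi)/24$.

Divide time into epochs of $P$ rounds. In epoch $\ell$, call agent 1 the source if $\ell$ is odd, and agent 2 otherwise. The other of the two is the target. At the start of the epoch, let $S$ contain only the source. In each round, do the following.

- Split $S$ into $\lceil|S|/b\rceil$ groups of size at most $b$.
- Join the members of each group, with weight $1/(2b)$, to a separate hub that lies outside $S$ and is not the target.
- Join all pairs in $S^c$ with weight $1/(2|S^c|)$.
- After the round, add the hubs to $S$.

The quantity $|S|+b$ grows by a factor of at most $1+1/b$ per round. It therefore stays at most $2be^{P/b}\le n/2$, and enough hubs are always available. All weighted degrees are at most 1.

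Let $a\perp\mathbf1_n$, let $c$ be its mean on $S^c$, and put

$$X=\sum_{i\notin S}(a_i-c)^2,\qquad Y=\sum_{i\in S}(a_i-a_{\mathrm{hub}(i)})^2.$$

Then $a^\top\Lambda a=X/2+Y/(2b)$, and

$$\|a\|^2\le\sum_i(a_i-c)^2\le(1+2b)X+2Y\le6b\,a^\top\Lambda a.$$

So Assumption 2 holds.

**Step III: progress.** By induction, during epoch $\ell$ the agents in $S$ have discovered at most the first $\ell$ coordinates, and the others at most the first $\ell-1$. Indeed, only the source can discover coordinate $\ell$ by a gradient, and messages from $S$ reach only the hubs. Only the target could discover coordinate $\ell+1$, and it stays outside $S$.

After $T$ rounds, every output is thus supported on the first $N=\lfloor T/P\rfloor+1\le m/2$ coordinates. Hence

$$\|x-x^*\|^2\ge\sum_{\ell=N+1}^m\lambda^{2\ell}\ge\tfrac12\lambda^{2N}\|x^*\|^2.$$

For $\kappa\ge4$ we have $\lambda^2\ge1/9$ and $\lambda\ge e^{-3/\sqrt\kappa}$. The lower bound on $P$ completes the proof. ∎

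If $6\le\chi\le\sqrt n$, then $\ln(n/\chi)\ge\frac12\ln n$. For convex local costs, $\kappa\ge4$ and unrestricted dimension, the optimal asymptotic cost of zero-respecting methods is therefore

$$\Theta\big(\chi\sqrt\kappa\,\log n\big)\quad\text{rounds per digit of accuracy.}$$

This holds both for unlimited real-valued messages and for logarithmic messages of fixed precision.

## IV. Application to SVM

Consider the smoothed SVM loss of [1], with the offset also penalized. Let $d_j\in\mathbb R^m$ be the $j$-th sample with an appended entry $-1$, and let $l_j=\pm1$ be its label. Agent $i$ holds the samples in $\mathcal N_i$ and the cost

$$f_i(x)=\|x\|^2+\frac C\sigma\sum_{j\in\mathcal N_i}\ln\Big(1+e^{\sigma(1-l_jd_j^\top x)}\Big),$$

where $C>0$ is the margin parameter and $\sigma>0$ is the smoothing parameter. These costs are convex. Assumption 1 holds with $h=n$, $\mu=2$ and

$$\kappa=1+\frac{C\sigma}{8n}\,\lambda_{\max}\Big(\sum_i\sum_{j\in\mathcal N_i}d_jd_j^\top\Big).$$

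The rate in (19) therefore depends on the pooled data, and not on how the samples are divided among the agents. We report no simulations, and the absolute constants in our analysis are large.

**Comparison with the literature:** If one agent holds most of the samples, $\kappa_{\rm loc}$ can be of order $n\kappa$. Then (19) is smaller than the real-valued bound of [3] by a factor of order $\sqrt n/\log n$. If instead every $f_i$ is $\mu$-strongly convex and $L$-smooth, then $h=1$, and (12) gives $O((\chi+D)\sqrt\kappa\log(2E_0/\varepsilon))$ rounds. This matches [3] when $D=O(\chi)$, and may otherwise be larger by a factor of order $\log n$.

**Comparison with a uniform quantizer:** Unbiased rounding with a fixed step $\Delta$ satisfies (4) with $\omega=1$ and $\nu^2=m\Delta^2/4$. It cannot satisfy (4) with $\nu=0$, since its relative variance is unbounded near zero. Our guarantee for it retains the residual term in (11), whereas that term can be zero for the logarithmic quantizer.

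## V. Conclusion and Future Research

For a strongly convex average of smooth costs, randomized logarithmic quantization of fixed precision gives exact, accelerated convergence over connected, weight-balanced switching networks. For convex local costs in the range described after Theorem 2, it loses only a constant factor against any zero-respecting method with real-valued messages.

Two questions are not settled here. Lemma 2 requires the switching to be independent of the rounding, so networks that react to the agents' states are not covered. We also have not determined whether the flooding term $D$ can be removed at fixed precision when all local costs share the same condition number.

## References

[1] M. Doostmohammadian and S. Pequito, "Logarithmically quantized distributed optimization over dynamic multi-agent networks," arXiv:2410.20345.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

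[3] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469.

[4] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596.

[5] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, 2023.

[6] A. Rogozin, V. Lukoshkin, A. Gasnikov, D. Kovalev, and E. Shulgin, "Towards accelerated rates for distributed optimization over time-varying networks," arXiv:2009.11069.

[7] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675.

[8] R. Carli, F. Bullo, and S. Zampieri, "Quantized average consensus via dynamic coding/decoding schemes," *Int. J. Robust Nonlinear Control*, 2010.

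[9] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

[10] D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, and S. U. Stich, "A linearly convergent algorithm for decentralized optimization: Sending less bits for free!," arXiv:2011.01697.

[11] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.

[12] A. Olshevsky, "Consensus with ternary messages," arXiv:1212.5768.

[13] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," arXiv:2002.11787.

[14] Y. Chen, A. Hashemi, and H. Vikalo, "Communication-efficient variance-reduced decentralized stochastic optimization over time-varying directed graphs," arXiv:2101.09583.

[15] E. Makridis *et al.*, "Average consensus with dynamic quantization framing and finite-time termination over limited-bandwidth directed networks," arXiv:2512.24700.

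[16] R. Wu, X. Du, M. Doostmohammadian, K. H. Johansson, and A. I. Rikos, "Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks," arXiv:2604.16906.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[18] S. Horváth *et al.*, "Natural compression for distributed deep learning," arXiv:1905.10988.

[19] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[20] X. Qian, P. Richtárik, and T. Zhang, "Error compensated distributed SGD can be accelerated," *NeurIPS*, 2021.

[21] D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, and A. Gasnikov, "ADOM: Accelerated decentralized optimization method for time-varying networks," arXiv:2102.09234.

[22] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, 2009.

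[23] T. Sauerwald and H. Sun, "Tight bounds for randomized load balancing on arbitrary network topologies," *FOCS*, 2012.

[24] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.
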